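# Short Proofs of the Approximation Guarantees for Bregman Clustering and Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman k-means, co-clustering and tensor clustering all generalize Euclidean k-means and inherit its hardness. Sra, Jegelka and Banerjee [14] obtained $O(\log K)$ approximations for them from two theorems: one bounds the cost of randomized seeding, and the other bounds the cost of combining clusterings of separate tensor dimensions. We prove both from first principles, with the original constants. In these proofs (i) the seeding bound needs one sampling estimate and no potential function, (ii) a one-line inequality replaces the multilinear algebra and recursive halving behind the tensor bound, and (iii) that inequality also removes the curvature factor from the combination step for jointly convex divergences, such as the KL-divergence.

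---

## 1 Introduction

The k-means++ rule of Arthur and Vassilvitskii [2] draws centers one at a time, choosing each point with probability proportional to its current cost. After $K$ draws, the expected cost is within a factor $O(\log K)$ of the optimum. Sra, Jegelka and Banerjee [14] carried this guarantee over to Bregman divergences of bounded curvature, and from there to tensors.

Both algorithms are much easier to state than to analyze. For seeding, [14] proves two sampling lemmas and then imports the hardest step, a double induction, from [2]. For tensors, it pads the dimensions and runs an induction over a binary tree of tuples of projection matrices. This paper gives direct arguments for both. No outside result is used beyond Jensen's inequality and elementary conditional expectation.

### 1.1 Results.

Let $\kappa=\sigma_2/\sigma_1$ be the ratio of the curvature bounds. We prove:

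1. The main approximation theorem [14, Thm. 2.5]: BREG++ has expected ratio at most $4\kappa(1+\kappa)(\ln K+2)$ (§2).
2. The tensor theorem [14, Thm. 5.3]: clustering $t$ of the $m$ dimensions at a time, with ratio $\alpha_t$, gives ratio $(m/t)\kappa\alpha_t$ overall (§4).

**Implications.** The bounds of [14] for weighted kernel k-means, co-clustering and tensor clustering with BREG++ follow. The tensor proof handles groups of unequal sizes and randomized base algorithms with no extra work.

### 1.2 Related work

#### 1.2.1 Clustering

Bregman k-means is due to Banerjee et al. [3], and Bregman seeding was also analyzed by Nock et al. [11]. Sharper Euclidean constants come from more involved arguments [8, 10, 13].

The simplest earlier derivation of the logarithmic factor that we know is Dasgupta's [5]. Kaplan and Naori [8] call it the standard analysis, and Reddy [13] builds on it. Its potential function is the number of wasted draws times the average cost of an uncovered cluster. One bounds the increments of this product and telescopes.

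Our proof streamlines that argument and does not claim a new mechanism. Wasted draws, the average uncovered cost and the inequality in Lemma 2.3 all come from [5]; see also [4], [6, Eq. (2)] and the charging interpretation in [8]. The difference is that we split the *final* uncovered cost into one equal share per wasted draw and bound each share directly. There is then no potential to track and nothing to telescope.

Lemma 2.2 adapts the calculation of [2, 14]. It covers the first draw together with the later ones, so it replaces both sampling lemmas of [14].

#### 1.2.2 Co-clustering and Tensor clustering.

Anagnostopoulos et al. [1] and Puolamäki et al. [12] analyzed clustering rows and columns separately. The latter bound the squared error of a co-clustering by the sum of the row and column errors, which is the Euclidean matrix case of (4.3). For Bregman tensor clustering, the proofs we know are those of [14] and its sequel [7], and both use recursive halving. For metrics, [7] removes one dimension at a time at the price of an extra factor 2.

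We also remove one group of dimensions at a time, but without that loss. The idea is familiar elsewhere: it underlies the error bound for the truncated higher-order SVD [15] and the tensorization of variance and entropy [9]. Our observation is that it replaces all the tensor machinery of [7, 14].

## 2 Bregman Clustering

### 2.1 Setup and Algorithm.

Let $\mathcal X$ be a finite collection of points with weights $w_x>0$; points of weight zero can be discarded. For a differentiable, strictly convex $f$, put
$$B_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y).$$
For $\mathcal A\subseteq\mathcal X$, write $W_{\mathcal A}$ for its total weight and $\mu_{\mathcal A}$ for its weighted mean. The task is to find a partition $\mathcal C$ into $K$ clusters that minimizes
$$J(\mathcal C)=\sum_{\mathcal A\in\mathcal C}\sum_{x\in\mathcal A}w_xB_f(x,\mu_{\mathcal A}).$$
Empty clusters are allowed and cost nothing. We need one standard identity [3].

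**Lemma 2.1.** *For every nonempty $\mathcal A$ and every $z$,*
$$\sum_{x\in\mathcal A}w_xB_f(x,z)=\sum_{x\in\mathcal A}w_xB_f(x,\mu_{\mathcal A})+W_{\mathcal A}B_f(\mu_{\mathcal A},z).$$
*In particular, the mean is the best single center for $\mathcal A$.*

*Proof.* The function $x\mapsto B_f(x,z)-B_f(x,\mu_{\mathcal A})$ is affine, so its weighted average is its value at $\mu_{\mathcal A}$. □

**Algorithm.** Let $D_0$ be a constant function on $\mathcal X$, larger than every divergence between data points. For $i=0,\dots,K-1$, BREG++ draws $c_{i+1}=x$ with probability proportional to $w_xD_i(x)$ and updates
$$D_{i+1}(y)=\min\{D_i(y),\,B_f(y,c_{i+1})\}.$$
This is the rule of [14]: the first center is drawn by weight, and for $i\ge1$ the value $D_i(y)$ is the divergence from $y$ to its nearest center. The cost of a set $\mathcal A$ after $i$ draws is
$$\phi_i(\mathcal A)=\sum_{y\in\mathcal A}w_yD_i(y),$$
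and it never increases with $i$.

The algorithm then alternates between assigning points to their nearest centers and moving centers to cluster means. By Lemma 2.1, its output satisfies $J(\mathcal C)\le\phi_K(\mathcal X)$. If there are at most $K$ distinct points, the seeding selects them all and stops at cost zero. We exclude this case, so that $\phi_i(\mathcal X)>0$ throughout.

### 2.2 Analysis.

Suppose that $0<\sigma_1\le\sigma_2$ satisfy
$$\begin{aligned}B_f(x,y)&\ge\sigma_1\|x-y\|^2&&(x\in\mathcal X,\ y\in\operatorname{conv}\mathcal X),\\ B_f(x,y)&\le\sigma_2\|x-y\|^2&&(x,y\in\mathcal X).\end{aligned}\tag{2.1}$$
The constants of [14, Eq. (2.7)] have these properties. Set $\kappa=\sigma_2/\sigma_1$ and $\beta=4\kappa(1+\kappa)$.

Fix an optimal partition, of cost $J_{\rm OPT}=\sum_{\mathcal A}J_{\rm OPT}(\mathcal A)$. In this subsection, "cluster" means one of its $K$ parts. A cluster is *covered* once a center has been drawn from it. A draw is *wasted* if it lands in a cluster that is already covered.

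The first lemma controls the covered clusters.

**Lemma 2.2.** *The total cost $G_i$ of the covered clusters after $i$ draws satisfies $E[G_i]\le\beta J_{\rm OPT}$.*

*Proof.* Each cluster is covered for the first time at most once, and its cost cannot rise afterwards. So it suffices to show the following: given any history, and given that the next draw lands in $\mathcal A$, the expected new cost of $\mathcal A$ is at most $\beta J_{\rm OPT}(\mathcal A)$.

Let $D$ be the current cost function, $\phi$ the current cost of $\mathcal A$, and $W=W_{\mathcal A}$. For $x,y\in\mathcal A$,
$$D(x)\le2\sigma_2\|x-y\|^2+2\kappa D(y).\tag{2.2}$$
Before the first draw this holds because $D$ is constant. Later, take the center $c$ with $D(y)=B_f(y,c)$, and apply (2.1) to both sides of $\|x-c\|^2\le2\|x-y\|^2+2\|y-c\|^2$.

Put $s(x)=\sigma_2\sum_{y\in\mathcal A}w_y\|x-y\|^2$. Summing (2.2) with weights $w_y$ gives $WD(x)\le2s(x)+2\kappa\phi$. If $x$ is drawn, the new cost $\phi^x$ of $\mathcal A$ is at most $\phi$ and at most $s(x)$. Therefore $WD(x)\phi^x\le2(1+\kappa)s(x)\phi$, and
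$$\sum_{x\in\mathcal A}\frac{w_xD(x)}{\phi}\,\phi^x\le\frac{2(1+\kappa)}{W}\sum_{x\in\mathcal A}w_xs(x)=4(1+\kappa)\sigma_2\sum_{x\in\mathcal A}w_x\|x-\mu_{\mathcal A}\|^2\le\beta J_{\rm OPT}(\mathcal A).$$
The equality follows from Lemma 2.1 for the squared norm, and the last step from (2.1). □

The second lemma controls the uncovered clusters. Let $u_i$ be their number after $i$ draws and $L_i$ their average cost, with $L_i=0$ if $u_i=0$.

**Lemma 2.3.** *A wasted draw does not increase $L_i$. Moreover, $E[L_{i+1}\mid c_1,\dots,c_i]\le L_i$.*

*Proof.* A wasted draw leaves the same clusters uncovered and raises no cost. If $u_i\le1$, any other draw gives $L_{i+1}=0$. So let the uncovered costs be $a_1,\dots,a_u$ with $u\ge2$. The $j$th of these clusters is drawn with probability $a_j/\phi_i(\mathcal X)$, and in that case $L_{i+1}-L_i\le(L_i-a_j)/(u-1)$. The claim follows from
$$\sum_ja_j(L_i-a_j)=-\sum_j(a_j-L_i)^2\le0.\qquad\square$$

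**Theorem 2.4** ([14, Thm. 2.5])**.** *Under (2.1), the output of* BREG++ *obeys*
$$E[J(\mathcal C)]\le4\frac{\sigma_2}{\sigma_1}\Big(1+\frac{\sigma_2}{\sigma_1}\Big)(\ln K+2)\,J_{\rm OPT}.$$

*Proof.* Let $I_i$ indicate that draw $i+1$ is wasted; the first draw never is. There are $K$ draws and $K$ clusters, so the number of clusters left uncovered equals the number of wasted draws. Hence
$$\phi_K(\mathcal X)=G_K+\sum_{i=1}^{K-1}I_iL_K.$$
Each term of the sum satisfies
$$E[I_iL_K]\le E[I_iL_{i+1}]\le E[I_iL_i]=E\Big[\frac{G_i}{\phi_i(\mathcal X)}L_i\Big]\le\frac{E[G_i]}{K-i}.$$
The first two steps use Lemma 2.3 and the fact that $c_1,\dots,c_{i+1}$ determine $I_i$. The equality is the sampling rule. The last step holds because $\phi_i(\mathcal X)\ge u_iL_i\ge(K-i)L_i$. Lemma 2.2 now gives
$$E[\phi_K(\mathcal X)]\le\beta\Big(1+\sum_{i=1}^{K-1}\frac1{K-i}\Big)J_{\rm OPT}\le\beta(\ln K+2)J_{\rm OPT}.\qquad\square$$

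## 3 Implications of the Seeding Bound

### 3.1 Information Theoretic Clustering.

Take $f(x)=\sum_jx_j\ln x_j$, and suppose that all data coordinates lie in $[\gamma,1]$ with $\gamma>0$. On $\operatorname{conv}\mathcal X$, the Hessian of $f$ has eigenvalues in $[1,1/\gamma]$. Thus (2.1) holds with $\sigma_1=1/2$ and $\sigma_2=1/(2\gamma)$, and Theorem 2.4 applies with $\kappa=1/\gamma$.

### 3.2 Weighted Kernel K-means

Finitely many feature vectors span a Euclidean space, in which $f(x)=\|x\|^2$ has $\kappa=1$. Draw the first center by weight, and the others by weight times squared feature distance to the nearest center. Theorem 2.4 then gives the ratio $8(\ln K+2)$ of [14, Thm. 4.4].

## 4 Tensor Clustering and Co-clustering

### 4.1 Background on Tensors

We regard a tensor $A\in\mathbb R^{n_1\times\dots\times n_m}$ simply as an array of numbers. Here $f$ is a scalar function, and $B_f(A,Y)$ is the sum of the divergences between corresponding entries. Let $\mathcal I$ be the interval spanned by the entries of $A$. As in [14, Eq. (5.9)], suppose that
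$$\sigma_1(a-y)^2\le B_f(a,y)\le\sigma_2(a-y)^2\quad\text{for all entries }a\text{ of }A\text{ and all }y\in\mathcal I,\tag{4.1}$$
and again write $\kappa=\sigma_2/\sigma_1$.

### 4.2 Tensor clustering

A clustering $\mathcal C$ along a set $S$ of dimensions partitions $\{1,\dots,n_d\}$ into at most $k_d$ parts for each $d\in S$. The other dimensions are partitioned into singletons. The Cartesian products of the parts are the *blocks* of $\mathcal C$.

Let $Q$ be the operator that replaces every entry by the mean of its block. The objective is $J(\mathcal C)=B_f(A,QA)$. We write $J_{\rm OPT}(S)$ for its minimum, and $J_{\rm OPT}(m)$ when $S$ contains all dimensions.

**Summary of the Algorithm:** Split the dimensions into groups $S_1,\dots,S_r$. Compute a clustering $\mathcal C_j$ of $A$ along each $S_j$, and return $\mathcal C=(\mathcal C_1,\dots,\mathcal C_r)$.

An average over a Cartesian product can be taken one factor at a time. So if $Q_j$ is the averaging operator of $\mathcal C_j$, that of $\mathcal C$ is $Q_1\cdots Q_r$.

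#### 4.2.1 Analysis

**Theorem 4.1** (Approximation guarantee)**.** *If $J(\mathcal C_j)\le\alpha J_{\rm OPT}(S_j)$ for every $j$, then*
$$J(\mathcal C)\le r\,\frac{\sigma_2}{\sigma_1}\,\alpha\,J_{\rm OPT}(m).$$
*If the hypothesis holds in expectation, so does the conclusion.*

For groups of size $t$ we have $r=m/t=2^{\log_2(m/t)}$, which gives [14, Thm. 5.3]. The number $r$ need not be a power of two. The proof rests on one inequality.

**Lemma 4.2.** *Let $B_g$ be a Bregman divergence that is jointly convex on $\mathcal I^2$, such as $(x-y)^2$. For every block-averaging operator $Q$ and every tensor $Y$ with entries in $\mathcal I$,*
$$B_g(A,QY)\le B_g(A,QA)+B_g(A,Y).\tag{4.2}$$

*Proof.* Consider a block of $N$ positions $p$, on which $A$ and $Y$ have means $\bar a$ and $\bar y$. Lemma 2.1 and Jensen's inequality give
$$\sum_pB_g(a_p,\bar y)=\sum_pB_g(a_p,\bar a)+NB_g(\bar a,\bar y)\le\sum_pB_g(a_p,\bar a)+\sum_pB_g(a_p,y_p).$$
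Sum over the blocks. □

*Proof.* (Theorem 4.1.) Apply (4.2) with $Q=Q_j$ and $Y=Q_{j+1}\cdots Q_rA$, for $j=1,\dots,r-1$, to get
$$B_g(A,Q_1\cdots Q_rA)\le\sum_{j=1}^rB_g(A,Q_jA).\tag{4.3}$$
Take $g(x)=x^2$. All block means lie in $\mathcal I$, so (4.1) yields
$$J(\mathcal C)\le\sigma_2\|A-Q_1\cdots Q_rA\|_F^2\le\sigma_2\sum_j\|A-Q_jA\|_F^2\le\kappa\sum_jJ(\mathcal C_j).\tag{4.4}$$
This holds for every outcome, and hence also in expectation.

It remains to check that $J_{\rm OPT}(S_j)\le J_{\rm OPT}(m)$. Start from an optimal clustering of all dimensions and keep only its partitions along $S_j$. This subdivides the blocks. By Lemma 2.1, giving each smaller block its own mean cannot increase the cost. □

**Corollary 4.3** ([14, Cor. 5.4])**.** *Cluster each dimension with* BREG++*, and let $K^*=\max_dk_d$. Then*
$$E[J(\mathcal C)]\le4m\,\kappa^2(1+\kappa)(\ln K^*+2)\,J_{\rm OPT}(m).$$

*Proof.* Clustering along one dimension is Bregman k-means on the slices of $A$, viewed as vectors of unit weight. Summing (4.1) over coordinates gives (2.1) for these vectors. Now apply Theorem 2.4, and then Theorem 4.1 with $r=m$. □

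The cases $\kappa=1$ and $m=2$ are the Euclidean and co-clustering bounds [14, Cors. 5.7 and 5.8]. The sum in (4.4) is what makes the passage to expectations immediate; the corresponding bound [14, Prop. 5.6] has a maximum instead.

**Corollary 4.4** (Jointly convex divergences)**.** *If $B_f$ is jointly convex on $\mathcal I^2$, then Theorem 4.1 holds without assumption (4.1) and without the factor $\sigma_2/\sigma_1$. This includes the KL-divergence on tensors with positive entries.*

*Proof.* Use (4.3) with $g=f$ in place of (4.4). □
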